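# JUMP OR RAPID TRANSITION? THE RESOLUTION LIMIT FOR AN UNKNOWN EDGE IN NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

An otherwise smooth regression function of $m+1\ge2$ variables changes level across the graph of an unknown function with known Hölder exponent $\gamma$. The size of the change is constant and bounded away from zero. We determine how wide a continuous transition must be before it can be distinguished from a jump. The minimax width is found up to constant factors for every $m\ge1$ and $\gamma>0$, both in Gaussian white noise and for bounded responses on a uniform random design. It is smaller, by a power of $n$, than the error with which the edge can be located. It is larger, by a power of $n$, than the width detectable at a known edge. A planar edge of bounded curvature, for example, can be located only to within $n^{-2/3}$, whereas its abruptness can be verified down to $n^{-3/4}(\log n)^{-1/4}$ and no further. The optimal tests are bilinear forms built on a preliminary comparison of one-sided kernel smoothers. The lower bound rests on a random jump surface that imitates a continuous transition.

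*Key words and phrases.* Blur, boundary fragment, change-point, discontinuity, minimax testing, one-sided kernel, point of most rapid change.

## 1. Introduction

A steep rise in a fitted regression function has two explanations. The function may jump, or it may pass continuously from one level to another over a short distance. Müller (1992, Section 5) called these possibilities model I and model II. He pointed out that data often leave the choice unclear, and that the two models lead to different estimators and rates. We ask when the choice can be made from the data, in the situation where the change-point depends on covariates in an unknown way. For an image, the question is whether an edge of unknown shape is sharp or blurred.

Most existing theory takes one of the models as given. Under model I, the change-point of a curve can be located at rate $n^{-1}$ [Korostelev (1987)]. If it is a $\gamma$-smooth function of $m$ covariates, the minimax rate in $L^1$ is

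$$r_n=n^{-\gamma/(\gamma+m)};\tag{1.1}$$

see Korostelev and Tsybakov (1993). Further work on estimating such edges includes Müller and Song (1994), Bengs, Eulert and Holzmann (2019), Henneuse (2024) and Kim and Ohn (2026). Gayraud and Tsybakov (2002) test hypotheses about their position.

For continuous transitions, Müller and Wang (1990) estimate a point of most rapid change, and Kang and Qiu (2014) detect edges in blurred surfaces. Elder and Zucker (1998) give an algorithm for estimating blur, and Hall and Qiu (2007) study its estimation from a known test pattern. We know of no earlier result on the smallest detectable width when the edge is an unknown member of a nonparametric class.

Let $g$ be a function of $(x,t)\in[0,1]^m\times[0,1]$, where $m\ge1$. The observations follow either the white noise model

$$\text{(M1a)}\qquad dY=g\,dx\,dt+n^{-1/2}dW,$$

or the regression model

$$\text{(M1b)}\qquad E(y_i\mid x_i,t_i)=g(x_i,t_i),\qquad 0\le y_i\le1,\quad 1\le i\le n.$$

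In (M1b) the triples are i.i.d. and $(x_i,t_i)$ is uniform on the cube. The conditional law of $y_i$ is otherwise arbitrary, so binary responses are included. Models I and II are, respectively,

$$\text{(M2)}\qquad g(x,t)=f(x,t)+\Delta\,1_{\{t\ge\tau(x)\}},$$

$$\text{(M3)}\qquad g(x,t)=f(x,t)+\Delta\,\Psi_x\Big(\frac{t-\tau(x)}{w}\Big),\qquad 0<w\le\tfrac18 .$$

We call $w$ the width, and put $w=0$ in model I.

For $\beta>0$, let $\|v\|_\beta$ be the largest of the sup norms of the partial derivatives of $v$ of order less than $\beta$ and the Hölder constants, with exponent $\beta-\lceil\beta\rceil+1$, of those of order $\lceil\beta\rceil-1$. Fix known constants $\gamma>0$, $L\ge1$ and $0<\Delta_0\le1/2$. The unknown quantities satisfy the following conditions, referred to as (M4).

- The function $\tau$ takes values in $[1/4,3/4]$, and $\|\tau\|_\gamma\le L$.
- The size of the change satisfies $\Delta_0\le\Delta\le1$.
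- The function $f$ is twice differentiable in $t$, and $|f|,|\partial_tf|,|\partial_t^2f|\le L$.
- Each $\Psi_x$ is the distribution function of a law on $[-1,1]$ with mean zero and density at most $L$.

The dependence of $f$ and $\Psi_x$ on $x$ need only be measurable.

Let $\mathscr R_n(w)$ be the infimum, over all possibly randomized tests, of the largest error probability under model I plus the largest error probability under model II with width at least $w$. Define

$$
w_n=\begin{cases}
r_n^{\,1+m/(3\gamma+m)}, & \gamma\le1,\\[2pt]
r_n^{\,1+1/(4\gamma)}(\log n)^{-1/4}, & \gamma>1,\ m=1,\\[2pt]
r_n^{\,1+m/(4\gamma+m-1)}, & \gamma>1,\ m\ge2.
\end{cases}\tag{1.2}
$$

Our main results, Theorems 3.1 and 4.1, show that under (M4), in both observation schemes,

$$\lim_{C\to\infty}\limsup_{n\to\infty}\mathscr R_n(Cw_n)=0,\qquad \lim_{c\to0}\liminf_{n\to\infty}\mathscr R_n(cw_n)=1.\tag{1.3}$$

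Both $w_n/r_n$ and $n^{-1}/w_n$ tend to zero at polynomial rates. Thus one can verify that a change is abrupt on a scale much finer than the one on which it can be located.

Several ideas in the proofs have precedents. Our second statistic measures what geostatistics calls a nugget effect [Matheron (1963)]. Its bias bound is a nonlinear form of the doubling of smoothness familiar from quadratic functionals [Bickel and Ritov (1988)]. The mixture method for lower bounds is treated in Ingster and Suslina (2003), and a rough mean is used to imitate a variance by Wang, Brown, Cai and Levine (2008). The additional difficulty here is that the position and slope of the edge are uncertain. This uncertainty changes the exponent, and it has to be accounted for in both bounds.

Section 2 introduces the statistics. The upper bound is stated in Section 3 and the lower bound in Section 4. Section 5 contains examples and a discussion. Sections 6 and 7 give the proofs.

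## 2. One-sided kernels and bilinear statistics

Unless otherwise indicated, $c$ and $C$ denote positive constants depending only on $m,\gamma,L,\Delta_0$, and $n$ is sufficiently large.

We first form three independent random measures $Y_1,Y_2,Y_3$. In (M1b), take three disjoint subsamples of size $\lfloor n/3\rfloor$, and let $Y_j$ put mass $y_i/\lfloor n/3\rfloor$ at each design point of the $j$th subsample. In (M1a), put $Y_j=Y+(3/n)^{1/2}(W_j-\bar W)$, where $W_1,W_2,W_3$ are auxiliary independent white noises with average $\bar W$. For bounded $\varphi$,

$$E\int\varphi\,dY_j=\int\varphi g,\qquad \operatorname{var}\int\varphi\,dY_j\le C\|\varphi\|_2^2/n.\tag{2.1}$$

The Gaussian tail bound or Bernstein's inequality gives

$$P\Big(\Big|\int\varphi\,dY_j-\int\varphi g\Big|>u\Big)\le2\exp\Big(-\frac{cnu^2}{\|\varphi\|_2^2+u\|\varphi\|_\infty}\Big).\tag{2.2}$$

All polynomials in $x$ below have degree less than $\gamma$. Choose $C_0\ge1$ such that, on every cube of side $s$, each admissible $\tau$ is within $C_0s^\gamma/4$ of a polynomial. Given a constant $\Lambda\ge1$, let $H$ be the smallest number of the form $2^{-j}$ for which

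$$\text{(B1)}\qquad nrH^m\ge\Lambda,\qquad\text{where } r=C_0H^\gamma .$$

For fixed $\Lambda$, $r$ has the order of $r_n$. The dyadic subcubes $Q$ of $[0,1]^m$ with side $H$ are called blocks.

Let $\rho$ be a smooth even function with $0\le\rho\le1$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. For a cube $Q'$, a polynomial $P$ and a bandwidth $b$, put

$$D(Q',P,b)=-\frac1{|Q'|b}\int_{Q'\times[0,1]}\rho'\Big(\frac{t-P(x)}b\Big)\,dY_1 .\tag{2.3}$$

This is a difference of right-sided and left-sided kernel smoothers, as in Müller (1992), averaged along the graph of $P$.

We maximize (2.3) from coarse to fine scales. For a block $Q$, let $Q_j\supset Q$ be the dyadic cube of side $2^jH$, and put $b_j=2^{j\gamma}r$. Let $\mathscr P_j$ be a maximal $b_j/4$-separated set of polynomials in the sup norm on $Q_j$. A large constant $C_*$ and a small constant $b_*<1$ are specified in Lemma 6.1. Let $J$ be the largest $j$ with $b_j\le b_*$.

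For $j=J,J-1,\dots,0$, let $P_j$ maximize $D(Q_j,P,b_j)$ over the following candidates $P\in\mathscr P_j$:

- for $j=J$, those with values in $[1/8,7/8]$ on $Q_J$;
- for $j<J$, those within $2C_*b_{j+1}$ of $P_{j+1}$ on $Q_j$.

The preliminary estimator on $Q$ is $P_Q=P_0$.

Above the block $Q=x_Q+H[0,1]^m$ we use local coordinates $(x,z)$, which represent the point
$$\big(x_Q+Hx,\ P_Q(x_Q+Hx)+rz\big).$$
In these coordinates the edge and the width become

$$\zeta_Q(x)=(\tau-P_Q)(x_Q+Hx)/r,\qquad \delta=w/r.$$

Write $g_Q$ for the transformed regression function. Its Stieltjes differential in $z$ is

$$g_Q(x,dz)=\Delta\mu_x(dz)+f_Q(x,z)\,dz,\qquad |f_Q|\le Lr,\quad|\partial_zf_Q|\le Lr^2.\tag{2.4}$$

Here $\mu_x$ is the law of $\zeta_Q(x)+\delta U_x$, and $U_x$ has distribution function $\Psi_{x_Q+Hx}$. In model I, $\mu_x$ is a point mass.

For a compactly supported kernel $A(x,z;x',z')$ which is smooth in $(z,z')$, define

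$$B(A)=H^m\sum_Q\frac1{(rH^m)^2}\iint\partial_z\partial_{z'}A\;dY_2\,dY_3,\tag{2.5}$$

where the integrand is read in the local coordinates of $Q$. Integration by parts gives

$$
\begin{aligned}
E(B(A)\mid Y_1)&=H^m\sum_QM_Q(A),\\
M_Q(A)&=\int A(x,z;x',z')\,g_Q(x,dz)\,g_Q(x',dz')\,dx\,dx'.
\end{aligned}\tag{2.6}
$$

Thus $B(A)$ examines pairs of points drawn from the transition.

Let $C_1$ be the constant of Lemma 6.1, and put $C_2=\sqrt m\,C_1+1$ and $\kappa(z)=\rho(z/C_2)$. Let $\omega$ be a smooth probability density with compact support in $(0,1)^m$, and let $K_0$ be the uniform density on the unit ball. The first statistic is $T=B(A^0)$, where

$$A^0=\omega(x)\kappa(z)\,\ell^{-m}K_0\Big(\frac{x'-x}{\ell}\Big)\kappa\Big(\frac{z'-z}{h}\Big),\tag{2.7}$$

$$\text{(B2)}\qquad \gamma_1=\min(\gamma,1),\qquad h=C_3H^{m\gamma_1/(3\gamma_1+m)},\qquad \ell=h^{1/\gamma_1},$$

and $C_3\ge1$ is a constant. It is small if the change is spread over a distance much larger than $h$.

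For $\gamma>1$ a second statistic is needed. Put $a=\lceil\gamma-1\rceil$. Choose a bounded radial function $K$ supported in $\{1<|u|<2\}\subset\mathbb R^m$, and a smooth compactly supported function $R$ on $\mathbb R$, such that

$$\text{(K1)}\qquad \int K(u)|u|^{-2}du=1,\qquad\int K(u)|u|^jdu=0,\quad0\le j<2a,$$

$$\text{(K2)}\qquad R(y)=y^2\ \text{ for }|y|\le C_2,\qquad\int R(y)y^jdy=0,\quad0\le j<2a.$$

Such functions exist because distinct powers are linearly independent on every interval. With $F(x,z,y)=\omega(x)\kappa(z)R(y)$, define

$$A_\varepsilon=\varepsilon^{2-m}K\Big(\frac{x'-x}{\varepsilon}\Big)F\Big(x,z,\frac{z'-z}{|x'-x|}\Big).\tag{2.8}$$

The set $\mathscr E$ of bandwidths is given by

$$
\text{(B3)}\qquad
\begin{aligned}
m\ge2:&\quad \delta_n=H^{m\gamma/(4\gamma+m-1)}, &&\mathscr E=\{\delta_n^{1/\gamma}\};\\
m=1:&\quad \delta_n=(H/\log n)^{1/4}, &&\mathscr E=\{2^{-j}\delta_n^{1/\gamma}:j\ge0\}\cap[\delta_n^{(1+\gamma)/(2\gamma)},1].
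\end{aligned}
$$

For $m=1$, the cardinality of $\mathscr E$ has the order of $\log n$. The second statistic is

$$S=|\mathscr E|^{-1}\sum_{\varepsilon\in\mathscr E}B(A_\varepsilon).\tag{2.9}$$

## 3. Detection of transitions narrower than the location error

Consider the test that decides for model II if

$$T<\Delta_0^2/2,\qquad\text{or if }\gamma>1\text{ and }S>C_4\delta_n^2 .\tag{3.1}$$

**THEOREM 3.1.** *Assume* (M1a) *or* (M1b), *and* (M4). *For every $\alpha\in(0,1)$ there are constants $\Lambda,C_3,C_4,C_\alpha$, depending only on $\alpha,m,\gamma,L,\Delta_0$, with the following property. For all large $n$, the largest error probability of the test* (3.1) *under model I, plus its largest error probability under model II with width at least $C_\alpha w_n$, is at most $\alpha$.*

The proof is in Section 6. The reason for using $S$ is as follows. The last argument of $F$ in (2.8) is the slope of a chord joining two points of the transition. For a jump along a differentiable edge, this slope settles down as the horizontal length $s$ of the chord tends to zero. A transition of width $\delta$ adds a term of order $\delta^2/s^2$ to its mean square. Condition (K1) extracts the coefficient of $s^{-2}$.

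The preliminary estimator may be inaccurate on a positive fraction of the blocks, and a jump seen at the wrong slope resembles a blurred edge. For this reason the kernel (2.8) is truncated in the slope of the chord. The cancellation in (K1) then remains effective on those blocks, and no logarithmic enlargement of the windows is needed.

## 4. Jumps that imitate continuous transitions

The rate in Theorem 3.1 cannot be improved, even if the edge is the only unknown quantity in each model.

**THEOREM 4.1.** *Assume* (M1a) *or* (M1b), *and* (M4). *For every $\alpha\in(0,1)$ there is $c_\alpha>0$ such that*

$$\liminf_{n\to\infty}\mathscr R_n(c_\alpha w_n)\ge1-\alpha .$$

*This remains true if it is known that $f\equiv1/4$ and $\Delta=1/2$, that under model II the width equals $c_\alpha w_n$ and every $\Psi_x$ is uniform on $[-1,1]$, and that the responses in* (M1b) *are binary.*

The proof is in Section 7. Under model I the edge is given small, rapid random oscillations, chosen so that the average of the resulting jumps is exactly a linear ramp. In both models the edge also receives slower oscillations of height about $r_n$, which conceal its position and slope. The last paragraph of the proof shows that the ramp can be replaced by an infinitely differentiable profile.

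Theorems 3.1 and 4.1 together prove (1.3). They also determine how strongly abruptness can be certified.

**COROLLARY 4.1.** *Under the same assumptions, let $0<\alpha<1/2$. There is an upper confidence bound for $w$, of asymptotic level $1-\alpha$ uniformly over models I and II, which under model I equals $C_\alpha w_n$ with probability at least $1-\alpha-o(1)$. Every bound of this level is at least $c_\alpha w_n$, with probability at least $1-2\alpha-o(1)$, under some distribution in model I.*

**PROOF.** Report $1/8$ if (3.1) holds, and $C_\alpha w_n$ otherwise. For the converse, apply Theorem 4.1 to the test that decides for model II when the bound is at least $c_\alpha w_n$. □

## 5. Examples and discussion

If $\tau$ is known, the critical width is $n^{-1}$. Indeed, (2.3) taken along $\tau$ with $b=C/n$ separates the models once $w/b$ is large. Conversely, a jump and a ramp at the same position have squared $L^2$ distance of order $w$. For unknown $\tau$, some special cases of (1.1) and (1.2) follow.

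| Edge | Location error $r_n$ | Critical width $w_n$ |
|---|---|---|
| Curve in the plane, $\gamma=1$ | $n^{-1/2}$ | $n^{-5/8}$ |
| Curve in the plane, $\gamma=2$ | $n^{-2/3}$ | $n^{-3/4}(\log n)^{-1/4}$ |
| Surface in space, $\gamma=1$ | $n^{-1/3}$ | $n^{-7/15}$ |
| Surface in space, $\gamma=2$ | $n^{-1/2}$ | $n^{-11/18}$ |

The logarithm in the planar case makes the rate faster. The leading term in the variance bound for $B(A_\varepsilon)$ is $H^m\varepsilon^{1-m}$, which does not depend on $\varepsilon$ when $m=1$. Averaging over about $\log n$ bandwidths then reduces the variance. In the lower bound, the same logarithm comes from the divergence of $\int|u|^{-1}du$ at the origin in one dimension.

The results concern jumps of constant size in the function itself, along the graph of a function of known smoothness. Jumps in derivatives and sharp constants are not treated. Neither are regular grids, whose spacing is much larger than $w_n$ in the examples above. The lower bound for (M1b) uses binary responses. It is not claimed for the submodel with additive errors independent of the design, where the conditional variance of the responses carries further information.

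## 6. Auxiliary results and proofs for Section 3

Put $N_Q=\|\zeta_Q\|_\gamma$.

**LEMMA 6.1.** *The constants $C_*$ and $b_*$ can be chosen so that $P_Q$ always has values in $[1/16,15/16]$ on $Q$ and, whenever $0\le w\le r/2$,*

$$P(N_Q>C_12^{j\gamma})\le C\exp(-c\Lambda2^j),\qquad j\ge0.\tag{6.1}$$

*The constants do not depend on $\Lambda$.*

**PROOF.** We use the following case of the inequality of Brudnyi and Ganzburg (1973). If a polynomial of degree less than $\gamma$ is bounded by 1 on a subset of a cube having at least half its volume, then it is bounded on the cube by a constant $C'=C'(m,\gamma)$.

Put $C_*=4C'+1$. Take $b_*$ so small that $3C_*\sum_{j\le J}b_j\le1/16$ and $4Lb_*\le\Delta_0/8$. All candidates then have values in $[1/16,15/16]$, and all smoothing windows lie in $[0,1]$.

Integration by parts shows that, for fixed $P$,

$$ED(Q_j,P,b_j)=\frac{\Delta}{|Q_j|}\int_{Q_j}\int\rho\Big(\frac{\tau(x)+wu-P(x)}{b_j}\Big)d\Psi_x(u)\,dx+e_j,\qquad|e_j|\le4Lb_j.\tag{6.2}$$

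For $w=0$ the choice of $\Psi_x$ is immaterial.

Call stage $j$ successful if $|P_j-\tau|\le C_*b_j$ on $Q_j$. Suppose that $j=J$, or that stage $j+1$ was successful. Some $P^*\in\mathscr P_j$ is within $b_j/2$ of $\tau$. It is a candidate, and the first term of (6.2) equals $\Delta$ at $P^*$.

All candidates belong to a nonrandom set of bounded cardinality. For $j=J$ this holds because $b_J>2^{-\gamma}b_*$. For $j<J$ it holds because they are $b_j/4$-separated and lie within $3C_*b_{j+1}$ of $\tau$. By (2.2), outside an event of probability

$$C\exp(-cn|Q_j|b_j)\le C\exp(-c\Lambda2^j),$$

all the corresponding statistics are within $\Delta_0/8$ of their means.

The first term of (6.2) at $P_j$ is then at least $\Delta/2$. Hence $|P_j-\tau|\le3b_j$, and $|P_j-P^*|\le4b_j$, on at least half of $Q_j$. The polynomial inequality shows that stage $j$ is successful.

If stages $J,\dots,j$ are successful, the restrictions on the later candidates give $|P_Q-\tau|\le Cb_j$ on $Q$. For $j>J$ this bound is trivial. Finally, the highest order Hölder constant of $\zeta_Q$ is at most $L$, so $N_Q\le C(1+\sup|\zeta_Q|)$. Summing the failure probabilities proves (6.1). □

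Call $Q$ *good* if $N_Q\le C_1$. When $w\le r/2$, (6.1) shows that every moment of $N_Q$ is bounded, and that the probability of a block not being good can be made arbitrarily small by increasing $\Lambda$.

**LEMMA 6.2.** *In both models, for every width and every value of $Y_1$,*

$$\operatorname{var}(T\mid Y_1)\le C/C_3^3,\qquad\text{and, if }\gamma>1,\qquad \operatorname{var}(S\mid Y_1)\le C\delta_n^4 .$$

**PROOF.** Let $q$ be a bounded kernel, regarded also as an integral operator with adjoint $q^*$. Conditioning on $Y_2$ and using (2.1) twice gives

$$\operatorname{var}\iint q\,dY_2\,dY_3\le C\big(n^{-2}\|q\|_2^2+n^{-1}\|qg\|_2^2+n^{-1}\|q^*g\|_2^2\big).$$

The blocks are disjoint, the local coordinates have Jacobian $rH^m$, and $nrH^m\ge1$. Therefore, with $q=\partial_z\partial_{z'}A$ and norms taken in local coordinates,

$$\operatorname{var}(B(A)\mid Y_1)\le CH^m\max_Q\big(\|q\|_2^2+\|qg_Q\|_2^2+\|q^*g_Q\|_2^2\big).\tag{6.3}$$

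The measures (2.4) have bounded total variation on the support of $A$. One integration by parts thus gives
$$|qg_Q(x,z)|\le C\int\sup_{z'}|\partial_zA|\,dx',$$
and similarly for $q^*g_Q$. Both functions have bounded support.

For $A^0$, we have $|q|\le C\ell^{-m}h^{-2}$ on a support of volume at most $C\ell^mh$. The last two terms of (6.3) are $O(h^{-2})$. The variance is therefore at most $CH^m\ell^{-m}h^{-3}\le C/C_3^3$.

For $A_\varepsilon$, we have $|q|\le C\varepsilon^{-m}$ on a support of volume at most $C\varepsilon^{m+1}$. The last two terms of (6.3) are $O(\varepsilon^2)$. If $m\ge2$, the variance is at most $CH^m\varepsilon^{1-m}=C\delta_n^4$. If $m=1$, the kernels for different $\varepsilon\in\mathscr E$ have disjoint supports. The variance of $S$ is then at most
$$CH\big(|\mathscr E|^{-1}+\delta_n^{2/\gamma}\big)\le C\delta_n^4.\qquad\square$$

**LEMMA 6.3.** *In model I, $M_Q(A^0)\ge\Delta^2\,1_{\{Q\text{ good}\}}-Cr$. In model II, $M_Q(A^0)\le Ch/\delta+Cr$ for every block.*

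**PROOF.** By (2.4), the terms involving $f_Q$ are $O(r)$. The remaining term is $\Delta^2\int A^0\,d\mu_x\,d\mu_{x'}\,dx\,dx'$, which is nonnegative.

In model I, on a good block, $|\zeta_Q|\le C_2$ and $|\zeta_Q(x')-\zeta_Q(x)|\le C_2h$ for $|x'-x|\le\ell$. Both factors $\kappa$ in (2.7) are then 1, and the term equals $\Delta^2$.

In model II, $\mu_{x'}$ has density at most $L/\delta$. The integral of the second factor $\kappa$ is thus at most $4C_2Lh/\delta$. □

The next lemma is the main step in bounding the bias of $S$. The slope of the edge has only $\gamma-1$ derivatives, but an integrated function of the chord slope behaves as if it had twice as many.

**LEMMA 6.4.** *Let $\gamma>1$, $\beta=\gamma-1$ and $\|\zeta\|_\gamma\le N$ on $[0,1]^m$. For a unit vector $e$, put*

$$\Phi(s)=\int F\Big(x,\zeta(x),\frac{\zeta(x+se)-\zeta(x)}s\Big)dx .$$

*For $0<\varepsilon\le c$, there is a polynomial $\pi$ in $s$, of degree less than $2a$, such that*

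$$\sup_{\varepsilon\le s\le2\varepsilon}|\Phi(s)-\pi(s)|\le C(1+N)^{2a}\varepsilon^{2\beta}.$$

**PROOF.** Multiply $\zeta$ by a fixed cutoff equal to 1 near the support of $\omega$. We may then regard it as a function on $\mathbb R^m$ with norm at most $CN$.

Let $\varphi$ be a smooth, even, compactly supported function with integral 1 and vanishing moments of orders $1,\dots,a$. Write $\varphi_\varepsilon=\varepsilon^{-m}\varphi(\cdot/\varepsilon)$ and $\mathscr Dv=v-\varphi_\varepsilon*v$. The operator $\mathscr D$ is symmetric, and Taylor's formula gives

$$\|\mathscr Dv\|_\infty\le C\|v\|_\beta\,\varepsilon^\beta.\tag{6.4}$$

Put $\psi=2\varphi-\varphi*\varphi$ and

$$V_s(x)=\Big(\zeta(x),\int_0^1\partial_e\zeta(x+\theta se)\,d\theta\Big),\qquad \bar V_s=\psi_\varepsilon*V_s=V_s-\mathscr D^2V_s .$$

Both functions have $\beta$-norm at most $CN$, and $\Phi(s)=\int F(x,V_s)\,dx$. Define $\bar\Phi(s)=\int F(x,\bar V_s)\,dx$.

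The function $G_s(x)=\nabla_{(z,y)}F(x,\bar V_s(x))$ has bounded support, and $\|G_s\|_\beta\le C(1+N)^a$. By Taylor's formula, the symmetry of $\mathscr D$ and (6.4),

$$\Phi(s)-\bar\Phi(s)=\int\mathscr DG_s\cdot\mathscr DV_s\,dx+O(N^2\varepsilon^{2\beta})=O\big((1+N)^{2a}\varepsilon^{2\beta}\big).\tag{6.5}$$

It remains to approximate $\bar\Phi$. For $j\ge1$, call any function $\partial_e^j(\psi_\varepsilon*v)$ with $\|v\|_\beta\le CN$ a *factor of order $j$*. Such a factor is bounded by $CN$ if $j<a$, and by $CN\varepsilon^{\beta-a}$ if $j=a$. The $j$th derivative in $s$ of the second component of $\bar V_s$ is a factor of order $j$. The derivative along $e$ of either component is a factor of order 1.

By the chain rule, $\bar\Phi^{(2a)}(s)$ is a sum of boundedly many integrals. Each integrand is a derivative of $F$ at $(x,\bar V_s(x))$, multiplied by factors whose orders add up to $2a$. At most one factor has order $a+i$ with $i>0$. If there is one, integrate by parts $i$ times along $e$ to lower its order to $a$.

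In every resulting term, each order is at most $a$ and their sum is at most $2a$. At most two factors then have order $a$. Hence

$$|\bar\Phi^{(2a)}(s)|\le C(1+N)^{2a}\varepsilon^{2\beta-2a}.$$

Take for $\pi$ the Taylor polynomial of $\bar\Phi$ at $\varepsilon$ of degree $2a-1$, and use (6.5). □

**LEMMA 6.5.** *Let $\gamma>1$, $\varepsilon\in\mathscr E$ and $0\le\delta\le\varepsilon/2$. Then*

$$M_Q(A_\varepsilon)=G_{Q,\varepsilon}+O\big((1+N_Q)^{2a}\varepsilon^{2\gamma}+r^2\big),$$

*where $|G_{Q,\varepsilon}|\le C\delta^2$ for every block, and $G_{Q,\varepsilon}\ge c\delta^2$ for good blocks.*

**PROOF.** Consider first the terms involving $f_Q$. For $\varepsilon<s<2\varepsilon$, (K2) and (2.4) give

$$\int R\Big(\frac{z'-z}s\Big)f_Q(x',z')\,dz'=O(r^2\varepsilon^2).$$

Replacing $f_Q(x,z)$ by $f_Q(x,z')$ and expanding $\kappa$ about $z'$ similarly gives

$$\int\kappa(z)R\Big(\frac{z'-z}s\Big)f_Q(x,z)\,dz=O(r^2\varepsilon^2+r\varepsilon^{2a+1}).$$

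These terms therefore contribute $O(r^2+\varepsilon^{2\gamma})$ to $M_Q(A_\varepsilon)$.

Write $\zeta=\zeta_Q$. The remaining term is

$$\Delta^2\varepsilon^2\iint K(u)\,EF\Big(x,\ \zeta(x)+\delta U,\ \frac{\zeta(x+\varepsilon u)-\zeta(x)+\delta(U'-U)}{\varepsilon|u|}\Big)dx\,du,\tag{6.6}$$

where $U$ and $U'$ are independent and distributed as $U_x$ and $U_{x+\varepsilon u}$.

Set $\delta=0$ in (6.6) and use polar coordinates for $u$. Since $K$ is radial, (K1) annihilates the polynomial of Lemma 6.4 on each ray. The value at $\delta=0$ is therefore $O((1+N_Q)^{2a}\varepsilon^{2\gamma})$.

Let $G_{Q,\varepsilon}$ be (6.6) minus its value at $\delta=0$. The perturbations of the arguments of $F$ have mean zero and size at most $2\delta/\varepsilon$. Since $F$ has bounded second derivatives, $|G_{Q,\varepsilon}|\le C\delta^2$.

On a good block, the last two arguments of $F$ in (6.6) lie in $[-C_2,C_2]$, where $F=\omega(x)y^2$. With $v(x)=\operatorname{var}U_x\le1$, we obtain

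$$
\begin{aligned}
G_{Q,\varepsilon}&=\Delta^2\delta^2\int\frac{K(u)}{|u|^2}\int v(x)\{\omega(x)+\omega(x-\varepsilon u)\}\,dx\,du\\
&=\Delta^2\delta^2\Big(2\int v\omega+O(\varepsilon)\Big).
\end{aligned}
$$

A law with density at most $L$ has variance at least $1/(12L^2)$, which gives the lower bound. □

**PROOF OF THEOREM 3.1.** Choose $\theta\in(0,1/8]$ so small that, in Lemma 6.5, $H^m\sum_QG_{Q,\varepsilon}\ge c'\delta^2$ for a constant $c'>0$ whenever the fraction of blocks that are not good is at most $\theta$. For $\gamma\le1$, take $\theta=1/8$. By Lemma 6.1 and Markov's inequality, we can choose $\Lambda$ so that this fraction exceeds $\theta$ with probability at most $\alpha/10$, provided $\delta\le1/2$.

By Lemma 6.2, choose $C_3$ so that $|T-E(T\mid Y_1)|<\Delta_0^2/4$ with probability at least $1-\alpha/10$. In model I, Lemma 6.3 now gives
$$P(T<\Delta_0^2/2)\le2\alpha/10.$$
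It also gives a constant $C_5$ such that, in model II,

$$P(T\ge\Delta_0^2/2)\le\alpha/10\qquad\text{whenever }\delta\ge C_5h.\tag{6.7}$$

No accuracy of the preliminary estimator is needed for (6.7). If $\gamma\le1$, then $rh$ has the order of $w_n$, and the proof is complete.

Let $\gamma>1$. By (B2) and (B3), $h=o(\min\mathscr E)$. Lemmas 6.1 and 6.5 therefore apply for all $0\le\delta<C_5h$. The average of the absolute remainders in Lemma 6.5 has expectation at most $C\delta_n^2$, because $\varepsilon^{2\gamma}\le\delta_n^2$ and $r\le C\delta_n$. By Markov's inequality and Lemma 6.2, we can choose $C_4$ so that

$$\Big|S-\frac{H^m}{|\mathscr E|}\sum_{\varepsilon,Q}G_{Q,\varepsilon}\Big|\le C_4\delta_n^2$$

with probability at least $1-2\alpha/10$.

In model I all $G_{Q,\varepsilon}$ vanish, so the total error probability is at most $4\alpha/10$. In model II with $\delta<C_5h$, we have $S\ge c'\delta^2-C_4\delta_n^2$ with probability at least $1-3\alpha/10$. This exceeds the threshold once $\delta>(2C_4/c')^{1/2}\delta_n$. Larger widths are covered by (6.7), and $r\delta_n$ has the order of $w_n$. □

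## 7. Auxiliary results and proofs for Section 4

In (M1b), take binary responses and replace the sample size by a Poisson variable with mean $2n$. This variable is at least $n$ with probability tending to 1, so a lower bound for the Poisson experiment suffices. In both experiments, observations on disjoint regions are now independent given $g$.

The scales are redefined for this section. For a small constant $c_1$, put

$$H=n^{-1/(\gamma+m)},\quad r=c_1H^\gamma,\quad w=c_\alpha w_n,\quad\delta=w/r,\quad\varepsilon=\delta^{1/\gamma},\quad\ell=\varepsilon H.$$

Then $\varepsilon\to0$, $w=c_1\ell^\gamma$, $nrH^m=c_1$ and $nw\ell^m=c_1\varepsilon^{\gamma+m}$. Assume $\varepsilon\le1/4$. Let $\chi$ be smooth with compact support in $(-1,1)^m$, with $0\le\chi\le1$ and $\chi=1$ on $[-3/4,3/4]^m$.

For $k\in\mathbb Z^m$, let $\xi_k=(\xi_k^0,\xi_k^1)$ be independent and uniform on $[-1,1]\times[-1,1]^m$. The slowly oscillating surface is

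$$\sigma(x)=\tfrac12+r\sum_k\{\xi_k^0+\xi_k^1\cdot(x/H-k)\}\,\chi(x/H-k).\tag{7.1}$$

The rapid oscillations are supplied by the next lemma.

**LEMMA 7.1.** *There are independent variables $\Theta_i$, $i\in\mathbb Z^m$, and a random function $Z$ with the following properties. For each $x$, $Z(x)$ is uniform on $[-1,1]$ and depends only on the $\Theta_i$ with $|x/\ell-i|_\infty<1$. The derivatives of $Z$ of order $j$ are bounded by $C(j)\ell^{-j}$.*

**PROOF.** Let $\exp(\Theta_i)$ be independent Haar distributed rotations of $\mathbb R^3$, where $\Theta_i$ is skew-symmetric with norm at most $\pi$. For a fixed unit vector $e\in\mathbb R^3$, put

$$Z(x)=e^{\mathsf T}\prod_i\exp\{\chi(x/\ell-i)\Theta_i\}\,e,$$

with the product taken in lexicographic order. At most $2^m$ factors differ from the identity, which gives the bounds on the derivatives.

For each $x$, some $i$ has $\chi(x/\ell-i)=1$. That factor is Haar distributed and independent of the others, so the product is Haar distributed. Finally, a coordinate of a uniform point on the unit sphere in $\mathbb R^3$ is uniform on $[-1,1]$. □

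Take the $\Theta_i$ independent of the $\xi_k$, and put

$$\tau=\sigma+wZ,\qquad g^*=\tfrac14+\tfrac12\,1_{\{t\ge\tau(x)\}}.$$

The $\gamma$-norms of $\sigma-1/2$ and $wZ$ are at most $Cc_1$. Fix $c_1$ so that $\sigma$ and $\tau$ always satisfy (M4). Then $g^*$ belongs to model I. Its conditional mean given $\xi=(\xi_k)$ is a linear ramp of width $w$ centered at $\sigma$, and so belongs to model II.

We pass from one to the other in $2^m$ steps. Give the sites $k$ the colors $1,\dots,2^m$ according to their residues modulo 2. Assign $\Theta_i$ to the site $k$ for which $\varepsilon i\in k+[-1/2,1/2)^m$, and give it the color of $k$. Define

$$g_j=E(g^*\mid\xi,\ \Theta_i\text{ of colors at most }j),\qquad0\le j\le2^m.\tag{7.2}$$

Thus $g_0$ is the ramp and $g_{2^m}=g^*$. Let $\mathbb P_j$ be the marginal law of the data when the regression function is $g_j$.

Fix $j\ge1$. Condition on the $\sigma$-field $\mathscr C$ generated by the $\xi_k$ of colors other than $j$ and the $\Theta_i$ of colors less than $j$. The cubes $\Omega_k=H(k+(-1,1)^m)$ of color $j$ are disjoint and cover the domain up to a null set. Above $\Omega_k$, the function $g_{j-1}$ depends only on $\xi_k$, and $g_j$ depends only on $\xi_k$ and the $\Theta_i$ assigned to $k$.

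The two conditional laws of the data are therefore products over $O(H^{-m})$ cubes. Denote their factors on $\Omega_k\times[0,1]$ by $\mathbb P_{j,k}$ and $\mathbb P_{j-1,k}$. Intersections with the observation domain are understood.

Let $\Omega_k^0=H(k+[-3/4,3/4]^m)$. Above $\Omega_k$ we have

$$|g_j-g_{j-1}|\le1_{\{x\in\Omega_k^0,\ |t-\sigma(x)|\le w\}},\qquad E(g_j-g_{j-1}\mid\mathscr C,\xi_k)=0.\tag{7.3}$$

Moreover, given $\mathscr C$ and $\xi_k$, the restrictions of $g_j-g_{j-1}$ to two sets of $x$ at sup distance at least $2\ell$ are independent. All expectations in the next two lemmas are conditional on $\mathscr C$.

**LEMMA 7.2.** *Partition $\mathbb R^m$ into cells $I$ of side $\ell$. Obtain $\sigma'$ from $\sigma$ by replacing $\xi_k$ by an independent copy, and put*

$$p_I=\ell^{-m}\operatorname{vol}\{x\in I\cap\Omega_k^0:|\sigma(x)-\sigma'(x)|\le2w\}.$$

*Then the chi-squared divergence satisfies*

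$$\chi^2(\mathbb P_{j,k},\mathbb P_{j-1,k})\le C\varepsilon^{4\gamma+2m}+C\varepsilon^{2\gamma+m}\max_IEp_I^2.\tag{7.4}$$

**PROOF.** We choose a reference law on $\Omega_k\times[0,1]$. Write $E_0$ for its expectation and $\mathscr L_g$ for the likelihood ratio of $g$ with respect to it.

In white noise, the reference drift is $Eg_{j-1}$, and we put $\phi_g=\sqrt n\,(g-Eg_{j-1})$.

In the Poisson experiment, the intensity $\lambda_g$ equals $2ng$ for response 1 and $2n(1-g)$ for response 0. The reference intensity is $\lambda_0=\exp(E\log\lambda_{g_{j-1}})$, and we put $\phi_g=(\lambda_g-\lambda_0)/\sqrt{\lambda_0}$. Inner products then include a sum over the two responses.

In both cases,

$$E_0\mathscr L_g\mathscr L_{g'}=\exp\langle\phi_g,\phi_{g'}\rangle.\tag{7.5}$$

All the functions (7.2) take values in $[1/4,3/4]$ and coincide outside the slab $|t-1/2|\le Cr$. Above $\Omega_k$, this slab has volume $O(1/n)$. The function $\phi=\phi_{g_{j-1}}$ vanishes outside the slab and is bounded by $C\sqrt n$. The difference $\eta=\phi_{g_j}-\phi_{g_{j-1}}$ equals $g_j-g_{j-1}$ times a fixed function bounded by $C\sqrt n$. In particular, $\|\phi\|_2,\|\eta\|_2\le C$.

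Let $p=E\mathscr L_{g_j}$ and $q=E\mathscr L_{g_{j-1}}$ be the two mixture densities. By the choice of the reference law, the term involving the data cancels in $E\log\mathscr L_{g_{j-1}}$. What remains is $-E\|\phi\|_2^2/2$ in white noise, and $-\int(E\lambda_{g_{j-1}}-\lambda_0)$ in the Poisson experiment. Both are at least $-C$. Jensen's inequality gives $q\ge e^{-C}$, so the divergence is at most $CE_0(p-q)^2$.

Let $(\phi',\eta')$ be an independent copy of $(\phi,\eta)$, and put

$$u=\langle\eta,\phi'\rangle,\qquad v=\langle\phi,\eta'\rangle,\qquad z=\langle\eta,\eta'\rangle .$$

These variables are bounded. By (7.5),

$$E_0(p-q)^2=E\big[e^{\langle\phi,\phi'\rangle}\{(e^u-1)(e^v-1)+e^{u+v}z+e^{u+v}(e^z-1-z)\}\big].\tag{7.6}$$

Write $\tilde E$ for expectation given $\xi_k$ and $\xi_k'$, which determine $\phi$ and $\phi'$. Under $\tilde E$, the variables $u$ and $v$ are independent and centered. The variable $z$ is centered even if either one of the two sets of rotations is also given. Therefore

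$$\tilde E\,e^{u+v}z=\tilde E\,(e^u-1)(e^v-1)z .$$

Also $|\tilde E(e^u-1)|\le C\tilde Eu^2$, and likewise for $v$. By the Cauchy–Schwarz inequality, the conditional mean of the braces in (7.6) is at most

$$C\big(\tilde Eu^2\,\tilde Ev^2+\tilde Ez^2\big)\tag{7.7}$$

in absolute value.

Split $u$, $v$ and $z$ into their contributions from the $O(\varepsilon^{-m})$ cells meeting $\Omega_k$. In each sum the contributions are centered under $\tilde E$, and each is independent of all but boundedly many of the others. By (7.3), a cell contributes at most $Cnw\ell^m\le C\varepsilon^{\gamma+m}$ in absolute value to $u$ or $v$, and at most $C\varepsilon^{\gamma+m}p_I$ to $z$. Hence

$$\tilde Eu^2,\ \tilde Ev^2\le C\varepsilon^{2\gamma+m},\qquad \tilde Ez^2\le C\varepsilon^{2\gamma+2m}\sum_Ip_I^2 .$$

Substitution in (7.7) proves (7.4). □

**LEMMA 7.3.** *For every cell $I$,*

$$
Ep_I^2\le C\begin{cases}\delta,&\gamma\le1,\\ \delta^2\varepsilon^{-1}\log(1/\varepsilon),&\gamma>1,\ m=1,\\ \delta^2\varepsilon^{-1},&\gamma>1,\ m\ge2.\end{cases}
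$$

**PROOF.** On $\Omega_k^0$,
$$(\sigma-\sigma')(x)/r=b^0+b^1\cdot(x/H-k),$$
where $(b^0,b^1)=\xi_k-\xi_k'$ has independent coordinates with bounded densities.

Suppose that this affine function is at most $2\delta$ in absolute value at both $x$ and $x'$. Then $|b^1\cdot(x-x')|\le4\delta H$ and, given $b^1$, the variable $b^0$ lies in an interval of length $4\delta$. The probability of this event is at most $C\delta\min(1,\delta H/|x-x'|)$.

Integrating over $x,x'\in I\cap\Omega_k^0$ and rescaling gives

$$Ep_I^2\le C\delta\int_{[-1,1]^m}\min\Big(1,\frac{\delta}{\varepsilon|s|}\Big)ds .$$

The integral is always bounded. It is $O(\delta/\varepsilon)$ for $m\ge2$. For $m=1$ and $\gamma>1$, we have $\delta/\varepsilon=\varepsilon^{\gamma-1}$, and the integral is $O((\delta/\varepsilon)\log(1/\varepsilon))$. □

**PROOF OF THEOREM 4.1.** Since $\delta=\varepsilon^\gamma$, Lemmas 7.2 and 7.3 bound the divergence for each cube by $C\Gamma$, where

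$$
\Gamma=\begin{cases}\varepsilon^{3\gamma+m},&\gamma\le1,\\ \varepsilon^{4\gamma}\log(1/\varepsilon),&\gamma>1,\ m=1,\\ \varepsilon^{4\gamma+m-1},&\gamma>1,\ m\ge2.\end{cases}
$$

Now $\varepsilon^\gamma=(c_\alpha/c_1)w_n/r_n$ and $r_n=H^\gamma$. For fixed $c_\alpha\le c_1$ and large $n$, (1.2) gives in all three cases

$$H^{-m}\Gamma\le C(c_\alpha/c_1)^3 .$$

The Kullback–Leibler divergence is additive over products and is bounded by the chi-squared divergence. Pinsker's inequality therefore bounds the total variation distance between the two conditional laws by $C(c_\alpha/c_1)^{3/2}$. Averaging over $\mathscr C$ and summing over $j$ yields

$$\|\mathbb P_{2^m}-\mathbb P_0\|_{TV}\le2^mC(c_\alpha/c_1)^{3/2}\le\alpha$$

for small $c_\alpha$. The law $\mathbb P_{2^m}$ is a mixture over model I, and $\mathbb P_0$ is a mixture over model II with width $c_\alpha w_n$. The sum of the maximal error probabilities of any test is therefore at least $1-\alpha$, up to the $o(1)$ term from Poissonization.

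Finally, replace $Z$ by $\sum_{j\ge1}2^{-j}Z_j$, where the $Z_j$ are independent copies of $Z$, and let $\Theta_i$ collect all the rotations at $i$. The locality and the derivative bounds are unchanged, so the same proof applies. The profile is now the distribution function of an infinite convolution of uniform laws. It is infinitely differentiable, with density at most 1. □
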